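# Tight complexity bounds for the damped Newton method on a bounded convex set

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a linear model of the objective function, contracting the feasible set is the same as shortening the step. For a quadratic model, the first operation gives Nesterov's contracting trust-region method, and the second gives the classical damped Newton method. We find the global rate of convergence of the latter on composite convex problems with bounded domain, without any nondegeneracy assumption.

Let the Hessian be Lipschitz continuous. With exact or Armijo line search, the worst-case error after $t$ steps is of exact order $t^{-4/5}$, which is worse than that of the Frank-Wolfe method. The steps $\frac{2}{t+2}$ give $O(t^{-1})$, and no predetermined steps give a better exponent. No steps at all, even chosen with full knowledge of the problem, can guarantee more than $t^{-4/3}$. The trust-region method converges as $O(t^{-2})$.

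For Hölder-continuous Hessians of degree $\nu$, line search has the exact exponent $\frac{(1+\nu)^2}{3+2\nu}$. Predetermined steps can improve this exponent if and only if $\nu>\frac{\sqrt5-1}{2}$.

**Keywords:** convex optimization, complexity bounds, damped Newton method, line search, trust-region method, conditional gradient method.

## 1 Introduction

**Motivation.** In [14], Nesterov studies three methods for minimizing a convex function on a bounded set $Q$. The first minimizes the linear model over $Q$ and makes a step of relative length $\tau_t$ towards the minimizer. The second minimizes the same model over the contracted set $(1-\tau_t)x_t+\tau_tQ$. Without a composite term, these two methods are identical. The third method minimizes the quadratic model over the contracted set. For Hölder-continuous Hessians of degree $\nu$, Doikov and Nesterov [3, Theorem 3] improved its rate of convergence to $O(t^{-1-\nu})$.

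One combination is absent from this list: minimize the quadratic model over the whole set, and then shorten the step. This is the damped Newton method. The decrease that it predicts is exactly the total variation of the quadratic model introduced in [14]. Does it still converge as fast as its contracting counterpart? If not, what is its rate, and which step sizes are the best?

The method itself is old [11, 4, 10]. Its recent global estimates rely on strong convexity [15], on stability of the Hessian [8], or on smoothness in the local norm of a positive definite Hessian [5] (see also [16]). We use none of these assumptions. Sublinear estimates for singular problems go back to Hughes and Dunn [6]. We could not consult that paper, but we recall its general estimate as being of order $t^{-1/3}$. This corresponds to $\nu=0$ in our Theorem 2, and we claim no novelty for this case of the upper bound.

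On the negative side, Newton's method can be slow on nonconvex functions [2], and it can fail on unconstrained convex problems [7, 1]. To the best of our knowledge, no matching bounds were known for the problem class of [14, 3].

**Contents.** Our results are expressed through three exponents:
$$
\beta=\frac{(1+\nu)^2}{3+2\nu},\qquad \alpha=\max\{\nu,\beta\},\qquad \gamma=\frac{(1+\nu)^2}{2+\nu},\qquad \nu\in[0,1]. \tag{1.1}
$$
They satisfy $\beta\le\alpha<\gamma<1+\nu$. The worst-case errors after $T$ steps are as follows.

| Method | Error | Case $\nu=1$ |
|---|---|---|
| Damped Newton, exact or Armijo search | $\Theta(T^{-\beta})$ | $T^{-4/5}$ |
| Damped Newton, best predetermined steps | $T^{-\alpha}$, up to logarithms | $T^{-1}$ |
| Damped Newton, arbitrary steps | $\Omega(T^{-\gamma})$ | at least $T^{-4/3}$ |
| Contracting trust-region method [14, 3] | $O(T^{-1-\nu})$ | at most $T^{-2}$ |

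In Section 2, we describe the method and prove the upper bounds. In Section 3, we construct convex functions on which the Newton trajectory is known explicitly. We use them in Section 4 for line search, and in Section 5 for predetermined steps. Finally, in Section 6, we present one problem that is difficult for all step sizes simultaneously. The upper bounds do not depend on the dimension, and the lower bounds use dimension $T+1$.

**Notation.** We work in a finite-dimensional space $\mathbb E$ with an arbitrary norm $\|\cdot\|$ and the dual norm $\|\cdot\|_*$. Operators from $\mathbb E$ to $\mathbb E^*$ carry the induced norm. In $\mathbb R^{T+1}$, we denote the coordinates by $x^{(0)},\dots,x^{(T)}$, the coordinate vectors by $e_0,\dots,e_T$, the partial derivatives by $\partial_j$, and the standard Euclidean norm by $|\cdot|$. A function is *separable* if it is a sum of functions of one coordinate.

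We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, which does not depend on $T$ or $\nu$. We write $A\asymp B$ if $A\lesssim B\lesssim A$. The letter $c$ denotes a positive absolute constant.

The following standard estimate will be used twice.

**Lemma 1** *Let $a\in[0,1]$, $C\ge0$, and $\xi_t=\frac2{t+2}$. If $\phi_{t+1}\le(1-\xi_t)\phi_t+C\xi_t^{1+a}$ for all $t\ge0$, then*
$$
\phi_t\le\frac{2^{1+a}C}{(t+1)^a},\qquad t\ge1. \tag{1.2}
$$

**Proof:**
Multiplying the $k$th inequality by $(k+1)(k+2)$, we get
$$
(k+1)(k+2)\phi_{k+1}\le k(k+1)\phi_k+2^{1+a}C(k+2)^{1-a}.
$$
Summation over $k<t$ gives $t(t+1)\phi_t\le2^{1+a}Ct(t+1)^{1-a}$. □

## 2 Damped Newton method

Consider the problem
$$
\min_x\left\{\bar f(x)\stackrel{\rm def}{=}f(x)+\Psi(x)\right\}. \tag{2.1}
$$
Here $\Psi$ is a closed convex function whose domain $Q$ has finite diameter $D$. The function $f$ is convex on $Q$ and twice continuously differentiable near its closure. For some $\nu\in[0,1]$, we assume that
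$$
\|\nabla^2f(x)-\nabla^2f(y)\|\le H_\nu\|x-y\|^\nu,\qquad x,y\in Q. \tag{2.2}
$$
Let $x_*$ be a solution of (2.1). Denote
$$
\Delta(x)=\bar f(x)-\bar f(x_*),\qquad V=H_\nu D^{2+\nu}.
$$
The quadratic model of the objective is
$$
m_x(y)=f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\langle\nabla^2f(x)(y-x),y-x\rangle+\Psi(y).
$$
Integrating (2.2), for $x,y\in Q$ we obtain
$$
\|\nabla f(y)-\nabla f(x)-\nabla^2f(x)(y-x)\|_*\le\tfrac{H_\nu}{1+\nu}\|y-x\|^{1+\nu}, \tag{2.3}
$$
$$
|\bar f(y)-m_x(y)|\le\tfrac{H_\nu}{2}\|y-x\|^{2+\nu}. \tag{2.4}
$$
Following [14], we define the total variations of the linear and quadratic models:
$$
\delta(x)=\max_{y\in Q}\{\langle\nabla f(x),x-y\rangle+\Psi(x)-\Psi(y)\},\qquad
\theta(x)=\bar f(x)-\min_{y\in Q}m_x(y).
$$
By convexity, $\delta(x)\ge\Delta(x)$.

> **Damped Newton Method** $\qquad$ (2.5)
>
> **1.** Choose $x_0\in Q$.
>
> **2. For $t\ge0$ iterate:**
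>
> a) Compute $v_t\in\operatorname{Arg\,min}_{y\in Q}m_{x_t}(y)$.
>
> b) Choose $\tau_t\in[0,1]$ and set $x_{t+1}=(1-\tau_t)x_t+\tau_tv_t$.

*Exact line search* chooses $\tau_t\in[0,1]$ minimizing $\bar f(x_{t+1})$. The *Armijo rule* takes the largest $\tau_t\in\{1,\frac12,\frac14,\dots\}$ such that
$$
\bar f(x_t)-\bar f(x_{t+1})\ge\tfrac12\tau_t\theta(x_t). \tag{2.6}
$$

Method (2.5) makes progress for two different reasons. The first is that the Newton direction decreases $\delta$. For monotone variational inequalities, this descent property was found by Marcotte and Dussault [12]. We need a quantitative version.

**Lemma 2** *For any $\tau_t\in[0,1]$, we have*
$$
\delta(x_{t+1})\le(1-\tau_t)\delta(x_t)+\tfrac{V}{1+\nu}\tau_t^{1+\nu}. \tag{2.7}
$$

**Proof:**
Let us omit the index $t$ and write $x_+=x_{t+1}$. Denote $d=v-x$, $g=\nabla f(x)$, and $s=g+\nabla^2f(x)d$. Fix $y\in Q$. The optimality condition for $v$ is
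$$
\langle s,v-y\rangle+\Psi(v)-\Psi(y)\le0.
$$
Since $x_+=x+\tau d=v-(1-\tau)d$ and $\Psi$ is convex,
$$
\begin{aligned}
&\langle(1-\tau)g+\tau s,\,x_+-y\rangle+\Psi(x_+)-\Psi(y)\\
&\quad\le(1-\tau)[\langle g,x-y\rangle+\Psi(x)-\Psi(y)]+\tau[\langle s,v-y\rangle+\Psi(v)-\Psi(y)]+\tau(1-\tau)\langle g-s,d\rangle\\
&\quad\le(1-\tau)\delta(x).
\end{aligned}
$$
In the last step, we used $\langle g-s,d\rangle=-\langle\nabla^2f(x)d,d\rangle\le0$. By (2.3), replacing $(1-\tau)g+\tau s$ by $\nabla f(x_+)$ increases the left-hand side by at most $\frac V{1+\nu}\tau^{1+\nu}$. It remains to maximize in $y$. □

Combining Lemmas 1 and 2 with the inequality $2^\nu\le1+\nu$, we get the first rate.

**Theorem 1** *Let $\tau_t=\frac2{t+2}$ in method (2.5). Then*
$$
\Delta(x_t)\le\delta(x_t)\le\frac{2V}{(t+1)^\nu},\qquad t\ge1. \tag{2.8}
$$

Note that this bound on the accuracy certificate $\delta$ holds at every iterate.

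The second reason for progress is the decrease of the objective. The first inequality below is the counterpart of (6.7) in [14].

**Lemma 3** *For any $\tau_t,\lambda\in[0,1]$ and $x\in Q$, we have*
$$
\bar f(x_t)-\bar f(x_{t+1})\ge\tau_t\theta(x_t)-\tfrac V2\tau_t^{2+\nu}, \tag{2.9}
$$
$$
\theta(x)\ge\lambda\Delta(x)-\tfrac V2\lambda^{2+\nu}. \tag{2.10}
$$

**Proof:**
By convexity of the model, $m_{x_t}(x_{t+1})\le\bar f(x_t)-\tau_t\theta(x_t)$. Together with (2.4), this gives (2.9). For $y=x+\lambda(x_*-x)$, we have
$$
m_x(y)\stackrel{(2.4)}{\le}\bar f(y)+\tfrac V2\lambda^{2+\nu}\le\bar f(x)-\lambda\Delta(x)+\tfrac V2\lambda^{2+\nu},
$$
and (2.10) follows. □

In particular, $\theta(x_t)=0$ only if $x_t$ is optimal. In this case we stop the line search methods.

**Theorem 2** *Let method (2.5) use either exact line search or the steps $\tau_t=\left(\frac2{t+2}\right)^{\frac{2+\nu}{3+2\nu}}$. Then*
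$$
\Delta(x_t)\le\frac{4V}{(t+1)^\beta},\qquad t\ge1. \tag{2.11}
$$
*With the Armijo rule, $\Delta(x_{t+1})\le\frac78\Delta(x_t)$ as long as $\Delta(x_t)>3V$. If $\Delta(x_{t_0})\le3V$, then*
$$
\Delta(x_{t_0+k})\le3V\left(\tfrac8k\right)^\beta,\qquad k\ge1. \tag{2.12}
$$

**Proof:**
For $\xi\in[0,1]$, put $\sigma=\xi^{\frac{2+\nu}{3+2\nu}}$ and $\lambda=\xi^{\frac{1+\nu}{3+2\nu}}$. Then $\sigma\lambda=\xi$ and $\sigma\lambda^{2+\nu}=\sigma^{2+\nu}=\xi^{1+\beta}$. Hence,
$$
\sigma\theta(x_t)\stackrel{(2.10)}{\ge}\xi\Delta(x_t)-\tfrac V2\xi^{1+\beta}. \tag{2.13}
$$
By (2.9), the step $\tau_t=\sigma$ ensures
$$
\Delta(x_{t+1})\le(1-\xi)\Delta(x_t)+V\xi^{1+\beta}.
$$
Exact line search does at least as well. Taking $\xi=\frac2{t+2}$ and applying Lemma 1, we get (2.11).

Consider the Armijo rule. We may assume $V>0$, since otherwise the first step solves the problem. By (2.9), the test (2.6) accepts any $\tau$ with $V\tau^{1+\nu}\le\theta(x_t)$. Thus, either $\tau_t\ge\frac\sigma2$ or $V\sigma^{1+\nu}>\theta(x_t)$. In both cases,
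$$
\Delta(x_t)-\Delta(x_{t+1})\ge\tfrac14\left[\sigma\theta(x_t)-V\sigma^{2+\nu}\right]\stackrel{(2.13)}{\ge}\tfrac14\left[\xi\Delta(x_t)-\tfrac32V\xi^{1+\beta}\right].
$$
For $\xi=\xi_t\stackrel{\rm def}{=}\min\{1,(\Delta(x_t)/(3V))^{1/\beta}\}$, this gives $\Delta(x_{t+1})\le(1-\frac{\xi_t}8)\Delta(x_t)$. The first claim follows. Since $\beta\le1$, for $t\ge t_0$ we get $\xi_{t+1}\le\xi_t(1-\frac{\xi_t}8)$. Therefore $\frac1{\xi_{t+1}}\ge\frac1{\xi_t}+\frac18$, which implies (2.12). □

The inequality $\nu>\beta$ is equivalent to $\nu^2+\nu>1$. Thus, (2.8) has a better exponent than (2.11) exactly when $\nu>\frac{\sqrt5-1}2$. We show below that this threshold is a property of the method itself.

## 3 Functions with prescribed Newton trajectory

From now on, $\mathbb E=\mathbb R^{T+1}$, $x_0=0$, and $\Psi$ is the indicator function of a polytope $Q$. As in the classical lower bounds [13], each iteration involves one new coordinate. A large decrease of the objective is available along $e_T$, but the method never moves in this direction.

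Let us fix three $C^\infty$ functions on $\mathbb R$.

- $S$ is nondecreasing, $S=0$ on $(-\infty,\frac14]$, and $S=1$ on $[\frac34,\infty)$. Denote $C_0=8\max|S''|\ge8$.
- $R$ is convex, $R=0$ on $(-\infty,\frac18]$, $R(s)=s-\frac12$ on $[\frac78,\infty)$, and $R''\ge1$ on $[\frac14,\frac34]$. For $R''$ we can take a suitable probability density, symmetric about $\frac12$.
- $\chi$ is even, $\chi(0)=0$, and $0\le\chi''\le1$. Moreover, $\chi''=1$ on $[-1,1]$ and $\chi''=0$ outside $[-2,2]$.

Our examples are built from functions of the form
$$
f_0(x)=\varphi(x)+\sum_{i\in I}\psi_i(N_i(x)),\qquad \psi_i(s)=\mu_ir_i^2\,\chi(s/r_i). \tag{3.1}
$$
Here $I$ is a finite nonempty set, $\mu_i,r_i>0$, and $\varphi$, $N_i$ are separable $C^\infty$ functions. Thus, $\psi_i$ has curvature $\mu_i$ on $[-r_i,r_i]$, and
$$
\psi_i\ge0,\qquad|\psi_i'|\le2\mu_ir_i,\qquad0\le\psi_i''\le\mu_i,\qquad|\psi_i'''|\lesssim\mu_i/r_i. \tag{3.2}
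$$
The Hessian of $f_0$ is a sum of rank-one matrices and a diagonal matrix:
$$
\nabla^2f_0=\sum_i\psi_i''(N_i)\nabla N_i\nabla N_i^{\top}+\Big[\nabla^2\varphi+\sum_i\psi_i'(N_i)\nabla^2N_i\Big]. \tag{3.3}
$$

**Lemma 4** *Let $\|\cdot\|\ge|\cdot|$, $M\ge1$, and $\rho_j>0$. Assume that on $Q$, for all $i$ and $j$,*
$$
\mu_i\le Mr_i^\nu,\qquad\|\nabla N_i\|_*\le M,\qquad\mu_i|\partial_j^2N_i|\le Mr_i^{\nu-1}, \tag{3.4}
$$
$$
|\partial_j^k\varphi|+\sum_i\mu_ir_i|\partial_j^kN_i|\le M\rho_j^{2+\nu-k},\qquad k=2,3. \tag{3.5}
$$
*Then $f_0$ satisfies (2.2) with $H_\nu\lesssim|I|M^4$.*

**Proof:**
Since $\|\cdot\|\ge|\cdot|$, the norm of a diagonal matrix is at most the largest absolute value of its entries. Let $x,y\in Q$ and $h=\|x-y\|$. We use three times the inequality $r^\nu\min\{1,h/r\}\le h^\nu$.

By (3.2) and (3.4), the $i$th rank-one term in (3.3) has norm at most $M^3r_i^\nu$. Its Lipschitz constant on $Q$ is $\lesssim M^4r_i^{\nu-1}$. Hence, its variation between $x$ and $y$ is $\lesssim M^4h^\nu$.

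In the diagonal term, let us first replace $\psi_i'(N_i(x))$ by $\psi_i'(N_i(y))$. Each replacement changes this term by at most
$$
\mu_i\min\{4r_i,Mh\}\max_j|\partial_j^2N_i(x)|\le4M^2h^\nu.
$$
With these coefficients frozen, (3.5) shows that the $j$th diagonal entry is bounded by $2M\rho_j^\nu$ and has Lipschitz constant $2M\rho_j^{\nu-1}$. So its variation is at most $4Mh^\nu$. □

Let us specify the functions in (3.1). Choose $\varepsilon>0$. For $0\le j<T$, choose numbers $w_j>0$, $b_{ij}\ge0$, and $\rho_j\in(0,1]$ with $\rho_j^{1+\nu}\le\varepsilon w_j$. Define
$$
k_j(s)=-w_js+\tfrac1\varepsilon\rho_j^{2+\nu}R(s/\rho_j),\qquad p_j=-k_j(\rho_j).
$$
Then $k_j$ is convex, and
$$
-w_j\le k_j'\le0,\qquad\tfrac12w_j\rho_j\le p_j\le w_j\rho_j. \tag{3.6}
$$
We call the index $j$ *flat* if $\rho_j^{1+\nu}=\varepsilon w_j$. In this case, $k_j$ is constant on $[\frac78\rho_j,\infty)$. Denote $S_j(x)=S(x^{(j)}/\rho_j)$, and put
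$$
u(x)=-x^{(T)}+\sum_{j<T}k_j(x^{(j)}),\qquad\varphi=\varepsilon u,\qquad N_i=u+\sum_{j<T}b_{ij}S_j. \tag{3.7}
$$

The curvature of $\psi_i$ makes the model predict only a small decrease of $u$. Without the terms $b_{ij}S_j$, the method would soon leave the zone of this curvature. These terms move the zone along with the trajectory, while their derivatives vanish at all iterates. Sums of this kind appear in Kupka's counterexample to the Morse-Sard theorem [9].

To make the Newton points unique, we add a small multiple of
$$
q(x)=\tfrac12|x|^2+\sum_{j<T}x^{(j)}\left[(1-\rho_j)S_j(x)-S_{j-1}(x)\right],\qquad S_{-1}\equiv1.
$$
Finally, define
$$
a_{it}=\sum_{j<t}(p_j-b_{ij}),\qquad z_t=\sum_{j<t}\rho_je_j,\qquad Q=\operatorname{Conv}\{0,\ z_0+e_0,\ \dots,\ z_{T-1}+e_{T-1},\ e_T\}.
$$

**Lemma 5** *Assume that*
$$
\sum_i\mu_ir_i\le\tfrac\varepsilon4,\qquad\sum_{j<T}p_j\le\tfrac14,\qquad C_0\sum_i\mu_ir_ib_{ij}\le\rho_j^{2+\nu}\quad(j<T), \tag{3.8}
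$$
$$
w_t\sum_i\psi_i''(-a_{it})=\varepsilon+\sum_i\psi_i'(-a_{it})\quad(t<T). \tag{3.9}
$$
*Then (3.5) holds with $M\lesssim1$, and for all sufficiently small $\eta>0$ the function $f=f_0+\eta q$ has a positive definite Hessian on $Q$.*

*Apply method (2.5) to this function, with $\tau_t\in[\rho_t,1]$ for flat $t$ and $\tau_t=\rho_t$ for the other $t<T$. Then $v_t=z_t+e_t$ for all $t<T$, and $\Delta(x_T)\ge\frac\varepsilon5$.*

**Proof:**
For $j<T$ and $k=2,3$, we have $\varepsilon|\partial_j^ku|\lesssim\rho_j^{2+\nu-k}$ and $|\partial_j^kS_j|\lesssim\rho_j^{-k}$. For $j=T$, the left-hand side of (3.5) vanishes. Hence, (3.5) follows from (3.8).

*Convexity.* Fix $x\in Q$, and let $J=\{j<T:\ \frac14\le x^{(j)}/\rho_j\le\frac34\}$. For $j<T$, the $j$th entry of the diagonal term in (3.3) is
$$
\Big(\varepsilon+\sum_i\psi_i'(N_i)\Big)k_j''(x^{(j)})+\sum_i\psi_i'(N_i)\,b_{ij}\rho_j^{-2}S''(x^{(j)}/\rho_j).
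$$
The last entry is zero. By (3.2) and (3.8), the factor in parentheses is at least $\frac\varepsilon2$, and the second sum is at most $\frac14\rho_j^\nu$ in absolute value. This sum vanishes for $j\notin J$. Thus, all entries are nonnegative, and those with $j\in J$ are at least $\frac14\rho_j^\nu$.

The matrix $\nabla^2q(x)$ differs from the identity only in the rows and columns indexed by $J$. Denote by $h_J$ the part of $h$ with indices in $J$. For some $B$ independent of $x\in Q$, we have
$$
\langle\nabla^2q(x)h,h\rangle\ge|h|^2-B|h||h_J|\ge\tfrac12|h|^2-\tfrac12B^2|h_J|^2.
$$
Therefore, $\nabla^2f\succ0$ on $Q$ as soon as $2\eta B^2\le\min_j\rho_j^\nu$.

*Trajectory.* Let $X_t$ be the set of $x\in Q$ such that

- $x^{(j)}=0$ for $j\ge t$,
- $x^{(j)}\ge\rho_j$ for flat $j<t$,
- $x^{(j)}=\rho_j$ for the other $j<t$.

Near a point $x\in X_t$, all $S_j$ are constant and $u$ is affine. Moreover, $N_i(x)=-a_{it}$. Hence,
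$$
\nabla f_0(x)=\Big(\varepsilon+\sum_i\psi_i'(-a_{it})\Big)\nabla u(x),\qquad\nabla^2f_0(x)=\sum_i\psi_i''(-a_{it})\,\nabla u(x)\nabla u(x)^\top. \tag{3.10}
$$
Let $t<T$ and $v=z_t+e_t$. For each $j<t$, either $v^{(j)}=x^{(j)}$ or $k_j'(x^{(j)})=0$. So $\langle\nabla u(x),v-x\rangle=-w_t$, and (3.9) gives
$$
\nabla f_0(x)+\nabla^2f_0(x)(v-x)=0.
$$
The same equation holds for $q$, since $\nabla q(x)=x-v$ and $\nabla^2q(x)$ is the identity. Thus, $v$ is the unique minimizer of $m_x$. The assumption on $\tau_t$ implies $x+\tau_t(v-x)\in X_{t+1}$. By induction, $x_t\in X_t$ for all $t\le T$.

*Error.* By (3.2) and (3.8),
$$
f_0(x_T)\ge-\varepsilon\sum_{j<T}p_j\ge-\tfrac\varepsilon4,\qquad f_0(e_T)=-\varepsilon+\sum_i\psi_i(-1)\le-\tfrac\varepsilon2.
$$
Hence, $\Delta(x_T)\ge\frac\varepsilon5$ for small $\eta$. □

We always take $\eta$ so small that the term $\eta q$ adds at most one to $H_\nu$. Note that on these functions, method (2.5) coincides with the unconstrained iteration $x_{t+1}=x_t-\tau_t[\nabla^2f(x_t)]^{-1}\nabla f(x_t)$.

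## 4 Lower bound for line search

**Theorem 3** *For any $\nu\in[0,1]$ and $T\ge1$, there is a problem (2.1) with a Euclidean norm, a positive definite Hessian, and $V\le1$, on which method (2.5) has*
$$
\Delta(x_T)\ge c\,T^{-\beta} \tag{4.1}
$$
*for each of the following rules: exact line search, the Armijo rule, and $\tau_t\equiv1$.*

**Proof:**
*Parameters.* Let $\rho$ be the largest number in $\{1,\frac12,\frac14,\dots\}$ that does not exceed $T^{-\frac{2+\nu}{3+2\nu}}$. Put
$$
w=\frac1{2\rho T},\qquad\varepsilon=\frac{\rho^{1+\nu}}w.
$$
Then $w\asymp\rho^{\frac{1+\nu}{2+\nu}}$, and
$$
w\le1,\qquad w^2\lesssim\rho,\qquad\rho^2T\le1,\qquad\varepsilon\asymp w^{1+\nu}\asymp T^{-\beta}. \tag{4.2}
$$
Take $\rho_j=\rho$ and $w_j=w$, so that all indices are flat. We use a single function $\psi$ and omit the index $i$:
$$
\mu=\frac\varepsilon w,\qquad r=\frac w{C_0},\qquad b_j=p_j=\frac{w\rho}2.
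$$
Then $\mu r=\varepsilon/C_0$, $\sum_jp_j=\frac14$, and $C_0\mu rb_j=\frac12\rho^{2+\nu}$. This gives (3.8). All $a_t$ vanish, so (3.9) reduces to $w\mu=\varepsilon$.

*Steps.* To apply Lemma 5, we check that $\tau_t\ge\rho$ for both line searches.

For exact search, assume that $x_t=z_t$. Then the search direction is $e_t$. By (3.10) and the definition of $q$, both $\partial_tf_0$ and $\partial_tq$ vanish at $z_{t+1}$. Since $f$ is strictly convex, $\tau_t=\rho$ and $x_{t+1}=z_{t+1}$.

For the Armijo rule, (3.10) gives, uniformly in $x\in X_t$,
$$
\theta(x)=-\tfrac12\langle\nabla f(x),z_t+e_t-x\rangle=\tfrac12\varepsilon w+O(\eta).
$$
The trial step $\rho$ decreases $f$ by $\frac12\varepsilon w\rho+O(\eta)$. Hence, it passes the test (2.6) for small $\eta$.

Thus, $\Delta(x_T)\ge\frac\varepsilon5$ for all three rules. It remains to find a Euclidean norm in which $V\lesssim1$.

*Norm.* Let $n=\lceil\frac1{2\rho}\rceil\le T$. Split $\{0,\dots,T-1\}$ into consecutive blocks with lengths between $n$ and $2n$. Let $\Pi$ be the orthogonal projector that replaces the coordinates of each block by their mean, and $x^{(T)}$ by zero. Define
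$$
\|x\|^2=|x|^2+w^2T\,|\Pi x|^2.
$$
We have $\|z_t\|^2\le\rho^2T+w^2\rho^2T^2\le\frac54$ and $\|e_t\|^2\le1+w^2T/n\le1+w$. Hence, $D\lesssim1$.

Next, $\nabla N(x)=-e_T+wg$, where $g^{(T)}=0$ and
$$
g^{(j)}=\zeta(x^{(j)}/\rho),\quad j<T,\qquad\zeta=-1+R'+\tfrac12S'.
$$
The function $\zeta$ is bounded and Lipschitz continuous. Therefore, $|g|\lesssim\sqrt T$ and $|\zeta(s)-\zeta(s')|^2\lesssim|s-s'|$. Let us compare $g$ with the vector having the entries $\zeta((\Pi x)^{(j)}/\rho)$, $j<T$, and the last entry zero. This vector lies in the range of $\Pi$, so
$$
|g-\Pi g|^2\lesssim\frac1\rho\sum_{j<T}\left|x^{(j)}-(\Pi x)^{(j)}\right|.
$$
The last sum is convex in $x$. At the vertices of $Q$ it is at most $2n\rho+2\lesssim1$, since $z_t$ is constant on all blocks except at most one. Thus, for $x\in Q$ and any $h$,
$$
w\langle g,h\rangle\le w|g-\Pi g|\,|h|+w|g|\,|\Pi h|\lesssim\frac w{\sqrt\rho}|h|+w\sqrt T\,|\Pi h|\stackrel{(4.2)}{\lesssim}\|h\|.
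$$
This proves $\|\nabla N\|_*\lesssim1$ on $Q$. Further, by (4.2),
$$
\mu\asymp w^\nu\asymp r^\nu,\qquad\mu|\partial_j^2N|\lesssim w^\nu\cdot\frac w\rho\lesssim r^{\nu-1}.
$$
Lemma 4 now gives $H_\nu\lesssim1$. Multiplying $f$ by an absolute constant, we get $V\le1$ without changing the iterates. □

The proof of Lemma 4 also shows that $\|\nabla^2f\|\lesssim1$ on $Q$ in this example. Hence, by (2.16) in [14], the Frank-Wolfe method has error $O(T^{-1})$ on the same problem. Since $\beta\le\frac45$, it outperforms Newton's method with exact line search by a power of $T$.

## 5 Lower bound for predetermined steps

By Theorems 1 and 2, the exponent $\alpha$ is attained by explicit decreasing steps. One could hope to improve it by mixing long and short steps. This is impossible.

**Theorem 4** *Let $\nu\in[0,1]$, $T\ge2$, and $\tau_0,\dots,\tau_{T-1}\in(0,1]$ be arbitrary. There are a norm and a problem (2.1) with a positive definite Hessian and $V\le1$, on which method (2.5) has*
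$$
\Delta(x_T)\ge\frac{c}{T^\alpha\ln^{12}T}. \tag{5.1}
$$

A short step cannot move a wide zone of curvature without violating (2.2). For this reason, we use zones of all dyadic widths. The number $a_{it}$ is the lag of the $i$th zone behind the trajectory. This lag grows during short steps and is reduced during long ones.

**Proof:**
*Parameters.* Denote
$$
L=1+\log_2T,\qquad\Lambda=6C_0L,\qquad\omega=\frac1{32\Lambda},\qquad\varepsilon=\omega^3T^{-\alpha},\qquad h=\varepsilon^{\frac1{1+\nu}}.
$$
We take $I=\{0,1,\dots,m\}$ and
$$
r_0=\frac{\omega^2}8,\quad\mu_0=\frac\varepsilon{\omega^2};\qquad r_i=2^{1-i}\left(\frac\varepsilon\Lambda\right)^{\frac1{1+\nu}},\quad\mu_i=r_i^\nu,\quad1\le i\le m.
$$
Here we keep exactly those $i\ge1$ for which $r_i\ge\frac1T$. Thus, $0\le m\le L$, and
$$
\sum_i\mu_ir_i\le\frac\varepsilon8+\frac{2\varepsilon}\Lambda\le\frac\varepsilon4.
$$

The other parameters are defined by induction in $t$. We maintain the relations
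$$
a_{it}\ge0\quad(i\in I),\qquad a_{0t}=\sum_{j<t}p_j\le r_0. \tag{5.2}
$$
They are trivial for $t=0$. Assume that they hold up to some $t<T$. Then $\psi_0''(-a_{0t})=\mu_0$, and the right-hand side of (3.9) belongs to $[\frac\varepsilon2,\varepsilon]$. So we can define $w_t$ by (3.9). It satisfies
$$
\frac\varepsilon{2\sum_i\mu_i}\le w_t\le\omega^2,\qquad\text{and}\qquad w_t\le\frac\varepsilon{r_i^\nu}\ \text{ if }i\ge1,\ a_{it}\le r_i. \tag{5.3}
$$
Put
$$
\rho_t=\min\left\{\tau_t,\ (\varepsilon w_t)^{\frac1{1+\nu}}\right\},\qquad\hat r_t=\rho_t(\Lambda w_t)^{-\frac1{1+\nu}}\le\left(\frac\varepsilon\Lambda\right)^{\frac1{1+\nu}}.
$$
Then either $\tau_t=\rho_t$, or $t$ is flat and $\tau_t>\rho_t$, as required in Lemma 5.

Call an index $i\ge1$ *movable* at step $t$ if $r_i\le\hat r_t$. Define
$$
b_{it}=p_t+\min\{a_{it},\,2Lp_t\}\ \text{ for movable }i,\qquad b_{it}=0\ \text{ for all other }i\in I.
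$$
Clearly, all $a_{i,t+1}$ are nonnegative. Since $b_{it}\le3Lw_t\rho_t$, we have
$$
C_0\sum_i\mu_ir_ib_{it}\le C_0\cdot2\hat r_t^{1+\nu}\cdot3Lw_t\rho_t=\rho_t^{2+\nu}.
$$
This is the last condition in (3.8).

*Total progress.* It remains to show that $P\stackrel{\rm def}{=}\sum_{j\le t}p_j\le r_0$. Call a step $j\le t$ *paid* if $a_{ij}\ge2Lp_j$ for some index $i$ that is movable at this step. Such a step reduces the $i$th lag by $2Lp_j$. Each lag starts from zero, stays nonnegative, and increases by at most $P$ in total. Since $m\le L$, the paid steps contribute at most $\frac P2$ to the sum $P$.

Let us prove that any unpaid step satisfies
$$
p_j\le\frac{2\Lambda\omega^3}T. \tag{5.4}
$$
Denote $\kappa=\frac{2+\nu}{1+\nu}\ge\frac32$. By (3.6) and (5.3),
$$
p_j\le w_j\rho_j\le\Lambda\hat r_jw_j^\kappa\le\Lambda\hat r_j\omega^3. \tag{5.5}
$$
This gives (5.4) if $\hat r_j<\frac2T$. Otherwise, there is a movable index $i$ with $\hat r_j<2r_i$. Since the step is unpaid,
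$$
a_{ij}<2Lp_j\le4L\Lambda\omega^3r_i\le r_i.
$$
Hence, (5.3) and (5.5) give $p_j\le2\Lambda\varepsilon^\kappa r_i^{1-\nu\kappa}$.

Now $r_i\in[\frac1T,h]$, and the function $r\mapsto\varepsilon^\kappa r^{1-\nu\kappa}$ is monotone. Its values at the two endpoints are
$$
\frac{(\varepsilon T^\nu)^\kappa}T\qquad\text{and}\qquad\varepsilon^{\frac{\kappa+1}{1+\nu}}=\varepsilon^{1/\beta}.
$$
Both are at most $\omega^3/T$, because $\alpha\ge\nu$ and $\alpha\ge\beta$. This proves (5.4).

Thus, $P\le\frac P2+2\Lambda\omega^3$, that is, $P\le4\Lambda\omega^3=r_0$. The induction is complete. All assumptions of Lemma 5 hold, and therefore
$$
\Delta(x_T)\ge\tfrac\varepsilon5\gtrsim L^{-3}T^{-\alpha}. \tag{5.6}
$$

*Norm.* Define
$$
\|x\|=|x|+\sum_{j<T}w_j|x^{(j)}|.
$$
We have $\rho_j\le h$ and $\sum_i\mu_i\le\varepsilon\omega^{-2}+Lh^\nu\lesssim L^2h^\nu$. By (5.3), this gives $\rho_j\lesssim L^2w_j$. Since $\sum_jw_j\rho_j\le2r_0\lesssim L^{-2}$, we get $\sum_j\rho_j^2\lesssim1$. Hence, $D\lesssim1$.

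Let us check (3.4) with $M\lesssim L^2$. For $j<T$,
$$
|\partial_jN_i|\lesssim w_j+\frac{b_{ij}}{\rho_j}\lesssim Lw_j,\qquad|\partial_j^2N_i|\lesssim\frac{\rho_j^\nu}\varepsilon+\frac{b_{ij}}{\rho_j^2}.
$$
The first estimate gives $\|\nabla N_i\|_*\lesssim L$.

For $i\ge1$, we have $\mu_i=r_i^\nu$ and $r_i\rho_j^\nu\le h^{1+\nu}=\varepsilon$. If $b_{ij}\ne0$, then $r_i\le\hat r_j$, and so $r_iw_j\le\rho_j$. Therefore, $|\partial_j^2N_i|\lesssim L/r_i$.

For $i=0$, we have $\mu_0\le1\lesssim L^2r_0^\nu$ and $\mu_0|\partial_j^2N_0|\lesssim\omega^{-2}\lesssim L^2r_0^{\nu-1}$.

By Lemma 4, $V\lesssim L^9$. Rescaling $f$ and using (5.6), we get (5.1). □

In particular, for a Lipschitz-continuous Hessian, the Frank-Wolfe steps $\frac2{t+2}$ are optimal for Newton's method among all predetermined steps, up to a logarithmic factor.

## 6 Lower bound for arbitrary steps

Finally, let us allow the steps to depend on the problem in any way. The next example is fixed before the steps are chosen.

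**Theorem 5** *For any $\nu\in[0,1]$ and $T\ge1$, there is a problem (2.1) with the standard Euclidean norm and $V\le1$, on which method (2.5) has*
$$
\Delta(x_T)\ge c\,T^{-\gamma} \tag{6.1}
$$
*for all $\tau_0,\dots,\tau_{T-1}\in[0,1]$ and all choices of the minimizers $v_t$.*

**Proof:**
Let $Q=\{x\ge0:\ \sum_{j<T}x^{(j)}\le1,\ x^{(T)}\le1\}$, so that $D\le\sqrt3$. Put
$$
\rho=\frac1{16T},\qquad w=\rho^{\frac{1+\nu}{2+\nu}},\qquad\varepsilon=w^{1+\nu}=\rho^\gamma,\qquad\mu=\frac{8\varepsilon}w,\qquad r=\frac w{32}.
$$
Let $\psi(s)=\mu r^2\chi(s/r)$ and $k(s)=-s+\rho R(s/\rho)$. Define
$$
Z(x)=w\sum_{j<T}k(x^{(j)}),\qquad N(x)=Z(x)-x^{(T)},
$$
$$
f(x)=\varepsilon\Big[2Z(x)-x^{(T)}+\frac w{2T}\sum_{j<T}j\,x^{(j)}\Big]+\psi(N(x)).
$$
Since $|\psi'|\le\frac\varepsilon2$, the matrix
$$
\nabla^2f=\psi''(N)\nabla N\nabla N^\top+(2\varepsilon+\psi'(N))\nabla^2Z
$$
is positive semidefinite. We have $w^2\le\rho$, $\varepsilon w=\rho^{1+\nu}$, $\mu=8w^\nu$, and $|\nabla N|\le1+w\sqrt T\le2$. Hence, Lemma 4 applies with $M\lesssim1$, and $V\lesssim1$.

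Let $t<T$, and let $x\in Q$ have $x^{(j)}=0$ for all $j\ge t$. We claim that any minimizer $v$ of $m_x$ has $v^{(j)}=0$ for all $j>t$.

On $[0,\infty)$ we have $-\frac\rho2\le k\le0$, and so $N(x)\in[-r,0]$. Therefore, $\psi''(N(x))=\mu$ and $\psi'(N(x))\le0$. Denote
$$
\lambda=\frac1\varepsilon\left[\psi'(N(x))+\mu\langle\nabla N(x),v-x\rangle\right]\le\frac8w\langle\nabla N(x),v-x\rangle. \tag{6.2}
$$
The partial derivatives of the quadratic model at $v$ are $-\varepsilon(1+\lambda)$ for the last coordinate, and $\varepsilon wG_j$ for $j<T$, where
$$
G_j=(2+\lambda)k'(x^{(j)})+\frac j{2T}+c_j(v^{(j)}-x^{(j)}),\qquad c_j=\Big(2+\frac{\psi'(N(x))}\varepsilon\Big)k''(x^{(j)})\ge0.
$$
Note that $c_j=0$ if $x^{(j)}=0$ or $x^{(j)}\ge\rho$. By optimality of $v$,
$$
v^{(j)}>0,\ j<T\quad\Longrightarrow\quad G_j\le G_t=-(2+\lambda)+\frac t{2T}. \tag{6.3}
$$
For $t<j<T$ we have $G_j>G_t$, and hence $v^{(j)}=0$.

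Assume that $v^{(T)}>0$. Then optimality implies $\lambda\ge-1$. So $G_t<0$, and therefore $\sum_{j<T}v^{(j)}=1$. We draw two conclusions from (6.3).

- If $x^{(j)}\ge\rho$, then $G_j\ge0$, and so $v^{(j)}=0$. Hence, the indices $j<T$ with $v^{(j)}\le x^{(j)}$ contribute at most $T\rho$ to the sum $\sum_{j<T}v^{(j)}$.
- If $v^{(j)}>x^{(j)}$, then $(2+\lambda)k'(x^{(j)})\le G_j\le-(2+\lambda)+\frac12$. Hence, $k'(x^{(j)})\le-\frac12$.

Since $k'\le0$ and $-sk'(s)\le\rho$ for $s\ge0$, we get
$$
\frac1w\langle\nabla N(x),v-x\rangle\le\sum_{j<T}k'(x^{(j)})(v^{(j)}-x^{(j)})\le-\tfrac12(1-T\rho)+T\rho=-\tfrac{13}{32}.
$$
By (6.2), $\lambda\le-\frac{13}4$. This contradiction proves the claim.

By induction, $x_T^{(T)}=0$ for any steps. Therefore,
$$
f(x_T)\ge-2\varepsilon r\ge-\tfrac\varepsilon{16},\qquad f(e_T)=-\varepsilon+\psi(-1)\le-\tfrac\varepsilon2.
$$
Thus, $\Delta(x_T)\ge\frac7{16}(16T)^{-\gamma}$. Rescaling $f$ gives (6.1). □

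Since $\gamma<1+\nu$, no step-size rule gives method (2.5) the rate of the contracting trust-region method. For the quadratic model, contraction of the feasible set cannot be replaced by damping.

Two questions remain open. For general adaptive rules, we have only shown that the best exponent lies in $[\alpha,\gamma]$. Also, the norm in Theorem 4 is not Euclidean, and we do not know whether (5.1) holds for Euclidean norms.
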